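\documentclass[peerreview,onecolumn,draftcls]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

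\begin{document}
\title{Iterative Neural Networks with Critical Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative neural network in Hilbert spaces is known to converge strongly to a unique fixed point, for all proximal activations and all biases, if the product of the norms of its weights is less than one. We give necessary and sufficient conditions for this conclusion in a larger class of weights, defined by a non-strict bound on a numerical radius. In the critical case, where the product of the norms equals one, the conditions are that the linear network converges weakly to a unique fixed point for every bias, and that its unimodular spectrum carries no Rajchman probability measure. The first condition alone characterizes weak convergence. For a single convolutional or complex-linear layer we obtain a characterization with no a priori bound on the weights. We also exhibit convolutional layers for which strong convergence is decided by whether a parameter is a Pisot number.
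\end{abstract}

\section{Introduction}
When a trained neural network is fed with its own output, one would like to tell from its weights whether the resulting sequence converges. Piotrowski and Rykaczewski \cite{PR} considered this question in the Hilbert space model of Combettes and Pesquet \cite{CP1}. They proved that $\prod_i\|W_i\|<1$ guarantees strong convergence to a unique fixed point, whatever the activations and biases. The product can be replaced by the smaller Lipschitz certificate of \cite{CP2} and, in finite dimensions, by matrix inequalities \cite{GPKB} or multiplier tests \cite{KS}. These criteria are strict inequalities, and they force the spectral radius of $T:=W_n\cdots W_1$ below one. The averagedness theory of \cite{CP1} reaches spectral radius one. For the unrelaxed iteration with general activations, however, it gives only weak convergence, and it admits no unimodular spectral value other than $1$. Further results hold for nonnegative networks \cite{PCG}, where the order structure is available.

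In this paper we determine exactly when the conclusion of \cite{PR} holds, in a class of weights that includes the non-strict versions of the conditions in \cite{PR,CP2}. For $\prod_i\|W_i\|\le1$, it holds if and only if $I-T$ is invertible, $T^k\to0$ weakly, and the unimodular spectrum of $T$ is a \emph{set of extended uniqueness} in the sense of the theory of trigonometric series. The closest earlier results of this type concern linear maps. The powers of a completely non-unitary contraction tend strongly to zero if its unimodular spectrum is countable \cite{AB,LV}, or even Lebesgue null \cite{SF}. Our theorem shows that, when $I-T$ is invertible, the first criterion survives the insertion of nonlinear activations and the second does not. To our knowledge, neither direction of the characterization was known.

The proofs use several known ideas: Ando's description of operators of numerical radius one \cite{Ando}, the limiting correlations of an orbit from nonlinear ergodic theory \cite{Baillon,Wittmann}, and diagonal compressions from the theory of the essential numerical range \cite{FSW}. Our non-convergent orbit turns slowly through infinitely many orthogonal directions, as do those of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hundal}. Here the turning has to be carried out with a prescribed linear part, and this is where the decay of Fourier coefficients enters.

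\section{Preliminaries}
\subsection{Operators in Hilbert spaces}
Hilbert spaces are real, and $\wto$ denotes weak convergence. The complexification of $\cH$ is $\cH^{\CC}$. It has a conjugation $e\mapsto\bar e$, and its inner product is linear in the first variable. A bounded linear operator $A$ on $\cH$ is extended to $\cH^{\CC}$ without change of notation. We write $\Sp(A)$ for the spectrum of the extension, and
\begin{equation}
w(A):=\sup\{|\ip{Ae}{e}| \mid e\in\cH^{\CC},\ \|e\|=1\}
\end{equation}
for its \emph{numerical radius}. Recall that $\|A\|/2\le w(A)\le\|A\|$. The unit circle is denoted by $\TT$. We need the following form of a theorem of Ando, and we include a short proof.

\begin{fact}\cite{Ando}\label{f:ando}
If $w(A)\le1$, then there is a symmetric bilinear form $[\cdot,\cdot]$ on $\cH$ such that $V(x):=[x,x]$ satisfies, for all $x,y\in\cH$,
\begin{equation}
\tfrac12\|Ax\|^2\le V(x)\le2\|x\|^2,\qquad Q(x,y):=V(x)-V(y)-2\ip{Ax-y}{y}\ge0.
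\end{equation}
\end{fact}
\begin{proof}
For a finitely supported sequence $(x^k)_{k\ge0}$ in $\cH$, put $E:=\sum_{k\ge0}(\|x^k\|^2-\ip{Ax^k}{x^{k+1}})$ and $f(z):=\sum_k z^kx^k$. Then $E$ is the mean of $\|f(z)\|^2-\re(z\ip{Af(z)}{f(z)})$ over $\TT$, so it is a nonnegative quadratic form. Let $e(x)$ be its infimum subject to $x^0=x$. A quotient of a Hilbertian seminorm is Hilbertian, so $e$ is a quadratic form. Clearly $0\le e(x)\le\|x\|^2$ and $e(x)\le\|x\|^2-\ip{Ax}{y}+e(y)$. Hence $V(x):=2\|x\|^2-2e(x)$ satisfies $0\le V(x)\le2\|x\|^2$ and $Q\ge0$. The choice $y=Ax/2$ gives the lower bound on $V$.
\end{proof}

\subsection{Convex analysis}
We use the notation of \cite{BC}. In particular, $\Gamma_0(\cH)$ consists of the proper lower semicontinuous convex functions on $\cH$. The proximal operator of $\phi\in\Gamma_0(\cH)$ is characterized by
\begin{equation}\label{eq:prox}
y=\prox_\phi(x)\iff x-y\in\partial\phi(y).
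\end{equation}
As in \cite[Definition 2.20]{CP1}, $\mathcal{A}(\cH)$ is the class of operators $\prox_\phi$ with $\phi\in\Gamma_0(\cH)$ minimal at $0$. It contains the metric projection $P_C$ onto every closed convex set $C\ni0$.

\begin{fact}\cite[Chapters 20, 21 and 25]{BC}\label{f:mono}
Let $\phi\in\Gamma_0(\cH)$, let $b\in\cH$, and let $B$ be a bounded monotone linear operator. Then $M:=B+\partial\phi-b$ is maximally monotone. Consequently, $M+\varepsilon I$ is surjective for every $\varepsilon>0$, and if $v^m\in Mx^m$, $x^m\wto x$ and $v^m\to0$, then $0\in Mx$.
\end{fact}

\subsection{Measures on the circle}
For a finite positive Borel measure $\mu$ on $\TT$, let $\hat\mu(j):=\int z^j\,d\mu(z)$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

\begin{definition}\cite{KL}
The measure $\mu$ is a \emph{Rajchman measure} if $\hat\mu(j)\to0$ as $|j|\to\infty$. A closed subset of $\TT$ is a \emph{set of extended uniqueness}, or a \emph{$U_0$-set}, if it carries no Rajchman probability measure.
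\end{definition}

\noindent Countable closed sets are $U_0$-sets, and $U_0$-sets are Lebesgue null. Neither implication can be reversed. The next fact is used only in Remark~\ref{r:pisot}. A Pisot number is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

\begin{fact}\label{f:sz}
\begin{enumerate}
\item (Salem and Zygmund; see \cite[Theorem III.4.1]{KL} and \cite[Theorems 1.2 and 1.4]{VY}.) For $0<\xi<1/2$, the Cantor set $E_\xi:=\{-\exp(\ii\sum_{k\ge1}\pm\xi^k)\}$ is a $U_0$-set if and only if $1/\xi$ is a Pisot number.
\item (Solovay and Kaufman; see \cite{KL,Kechris}.) The $U_0$-sets do not form a Borel subset of the space of compact subsets of $\TT$ with the Hausdorff metric.
\end{enumerate}
\end{fact}

\section{Setting}
Let $\cH_1,\ldots,\cH_n$ be nonzero Hilbert spaces. Indices of layers are read modulo $n$, so that $\cH_0=\cH_n$. We regard each $\cH_i$ as a subspace of $\cH:=\cH_1\oplus\cdots\oplus\cH_n$, and we write $\ip{x}{y}_i:=\ip{x_i}{y_i}$ for $x,y\in\cH^{\CC}$.

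\begin{assumption}\label{a:model}
Throughout, the weights $W_i\colon\cH_{i-1}\to\cH_i$ are bounded linear operators, the activations $\sigma_i=\prox_{\phi_i}$ belong to $\mathcal{A}(\cH_i)$, and the biases $b_i$ belong to $\cH_i$.
\end{assumption}

The layers and the network are
\begin{equation}
g_i(x):=\sigma_i(W_ix+b_i),\qquad g:=g_n\circ\cdots\circ g_1\colon\cH_0\to\cH_0.
\end{equation}
Put $b:=(b_1,\ldots,b_n)$, $\phi(x):=\sum_i\phi_i(x_i)$ and
\begin{equation}
T:=W_n\cdots W_1,\qquad Ax:=(W_1x_n,W_2x_1,\ldots,W_nx_{n-1}),\qquad q_i(x):=\ip{Ax-x}{x}_i.
\end{equation}
The operator $A$ is denoted by $W\circ S$ in \cite{PR}. The fixed points of $g$ are the last coordinates of the elements of
\begin{equation}\label{eq:F}
\cF:=\{x\in\cH\mid x_i=g_i(x_{i-1})\text{ for all }i\}=\{x\in\cH\mid b\in x-Ax+\partial\phi(x)\},
\end{equation}
where the equality follows from \eqref{eq:prox}.

\begin{definition}
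The weights $W_1,\ldots,W_n$ are \emph{strongly stable} (\emph{weakly stable}) if, for all activations and biases, $g$ has exactly one fixed point and $g^k(x_0)$ converges to it strongly (weakly) for every $x_0\in\cH_0$.
\end{definition}

\begin{theorem}\cite[Proposition 2]{PR}\label{t:old}
If $\prod_{i=1}^n\|W_i\|<1$, then the weights are strongly stable.
\end{theorem}

For $t=(t_1,\ldots,t_n)$, let $A_t$ be the operator $A$ formed from the weights $t_iW_i$. The following assumption will take the place of the hypothesis of Theorem~\ref{t:old}. It is in force only where stated.

\begin{assumption}\label{a:w}
There are $t_1,\ldots,t_n>0$ with $\prod_it_i=1$ and $w(A_t)\le1$.
\end{assumption}

Our conditions involve two objects that depend only on the weights.

\begin{definition}\label{d:comp}
Given closed subspaces $\cV_i\subset\cH_i$ with orthogonal projections $P_i$, we call
\begin{equation}
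T_{\cV}:=P_nW_n\cdots P_1W_1|_{\cV_n}\colon\cV_n\to\cV_n
\end{equation}
a \emph{compression} of the weights. We denote by $\Lambda$ the set of all limits
\begin{equation}\label{eq:Lambda}
\lim_{m\to\infty}\prod_{i=1}^n\ip{W_ie^m_{i-1}}{e^m_i},
\end{equation}
where each $(e_i^m)_m$ is a weakly null sequence of unit vectors in $\cH_i^{\CC}$, and $e_0^m=e_n^m$. Finally, $\Sigma:=\Lambda\cap\TT$.
\end{definition}

\noindent For $n=1$, $\Lambda$ is the essential numerical range of $W_1$ \cite{FSW}. A diagonal argument shows that $\Lambda$ is always closed. It is empty if some $\cH_i$ is finite-dimensional.

\begin{remark}\label{r:scale}
Let $t_i>0$, $\prod_it_i=1$ and $r_i:=t_1\cdots t_i$. The weights $t_iW_i$, the biases $r_ib_i$ and the activations $r_i\sigma_i(\cdot/r_i)=\prox_{r_i^2\phi_i(\cdot/r_i)}$ define the same map $g$. This substitution also preserves $T$, $\Lambda$ and all compressions. Under Assumption~\ref{a:w} we may therefore suppose that $w(A)\le1$.
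\end{remark}

\section{Results}
Our main result characterizes both kinds of stability.

\begin{theorem}\label{t:main}
Consider the following conditions.
\begin{itemize}
\item[] \textup{(C1)} $1\notin\Sigma$.
\item[] \textup{(C2)} If a compression $T_{\cV}$ is a surjective isometry, then $T_{\cV}^k\to0$ weakly.
\item[] \textup{(C3)} $\Sigma$ is a $U_0$-set.
\end{itemize}
Under Assumption~\ref{a:w}, the weights are weakly stable if and only if \textup{(C1)} and \textup{(C2)} hold, and they are strongly stable if and only if \textup{(C1)}, \textup{(C2)} and \textup{(C3)} hold. The necessity of the conditions does not require Assumption~\ref{a:w}.
\end{theorem}

Sufficiency is proved in Proposition~\ref{p:suff} and necessity in Proposition~\ref{p:nec}. We first record what the theorem says at the boundary of Theorem~\ref{t:old}, where everything can be read off from $T$.

\begin{corollary}\label{c:crit}
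Let $\prod_{i=1}^n\|W_i\|\le1$. The weights are weakly stable if and only if
\begin{equation}\label{eq:lin}
1\notin\Sp(T)\quad\text{and}\quad T^k\to0\text{ weakly}.
\end{equation}
They are strongly stable if and only if \eqref{eq:lin} holds and $\Sp(T)\cap\TT$ is a $U_0$-set.
\end{corollary}
\begin{proof}
If the product is less than $1$, all these properties hold. Otherwise we may rescale so that $\|W_i\|=1$ for all $i$, and then $w(A)\le\|A\|=1$. Identity activations show that \eqref{eq:lin} is necessary for weak stability. It remains to show that \eqref{eq:lin} implies (C2) and $\Sigma=\Sp(T)\cap\TT$.

If $T_{\cV}$ is an isometry, then none of the projections in $T_{\cV}x$ decreases the norm. Hence $T_{\cV}=T|_{\cV_n}$, and (C2) follows.

If the limit $\zeta$ in \eqref{eq:Lambda} is unimodular, then the modulus of each factor tends to $1$. Thus $W_ie^m_{i-1}-\ip{W_ie^m_{i-1}}{e_i^m}e_i^m\to0$ for all $i$, so $Te_n^m-\zeta e_n^m\to0$ and $\zeta\in\Sp(T)$. Conversely, every $\zeta\in\Sp(T)\cap\TT$ is a boundary point of $\Sp(T)$, so $Te^m-\zeta e^m\to0$ for some unit vectors $e^m$. By \eqref{eq:lin}, $\zeta$ is not an eigenvalue, whence $e^m\wto0$. The vectors $W_i\cdots W_1e^m$, $0\le i<n$, are weakly null and their norms tend to $1$. For their normalizations, the product in \eqref{eq:Lambda} equals $\ip{Te^m}{e^m}$, which tends to $\zeta$.
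\end{proof}

The proof of sufficiency uses (C1) and (C2) mainly through the following lemma.

\begin{lemma}\label{l:seq}
Let $s^m\in\cH^{\CC}$ satisfy $\|s^m\|\to1$ and $s^m\wto v$. Let $\lambda\in\TT$ be such that $\ip{As^m-\lambda s^m}{s^m}_i\to0$ for all $i$.
\begin{enumerate}
\item If $v=0$, then $\lambda^n\in\Sigma$.
\item If $w(A)\le1$, $\lambda=1$, $s^m\in\cH$, and $q_i(v)\le0$ for all $i$, then \textup{(C1)} or \textup{(C2)} fails.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Along a subsequence, $\|s_i^m\|\to\nu_i$ for all $i$. We have $\nu_i^2\le\|W_i\|\nu_{i-1}\nu_i$, so if one $\nu_i$ vanished, all would. Hence they are all positive. For $e_i^m:=s_i^m/\|s_i^m\|$, the $i$th factor in \eqref{eq:Lambda} tends to $\lambda\nu_i/\nu_{i-1}$, and the product tends to $\lambda^n$.

2) The continuous quadratic form $-\sum_iq_i$ is nonnegative, hence weakly lower semicontinuous. Since $q_i(s^m)\to0$, we get $\sum_iq_i(v)\ge0$. Therefore every $q_i(v)$ is zero, that is, $\ip{W_iv_{i-1}}{v_i}=\|v_i\|^2$. If $v\ne0$, then all $v_i$ are nonzero, and the compression to the lines $\cV_i:=\mathbb{R}v_i$ is the identity. This violates (C2). If $v=0$, then $1\in\Sigma$ by part 1.
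\end{proof}

Since no contraction principle is available, the existence of a fixed point needs its own argument.

\begin{proposition}\label{p:exist}
Under Assumption~\ref{a:w}, \textup{(C1)} and \textup{(C2)}, the set $\cF$ is nonempty for all activations and biases.
\end{proposition}
\begin{proof}
We may suppose that $w(A)\le1$, so that $I-A$ is monotone. By Fact~\ref{f:mono} there are $x^m\in\cH$ with
\[
u^m:=b+Ax^m-(1+1/m)x^m\in\partial\phi(x^m).
\]
If $(x^m)$ has a bounded subsequence, then it has a weak cluster point, which lies in $\cF$ by Fact~\ref{f:mono} and \eqref{eq:F}. Suppose instead that $r_m:=\|x^m\|\to\infty$. Along a subsequence, $s^m:=x^m/r_m\wto v$. Moreover, $u^m/r_m-(A-I)s^m\to0$.

Since $0\in\partial\phi_i(0)$, the numbers $\ip{u^m}{x^m}_i$ are nonnegative. Their sum over $i$ is at most $\|b\|r_m$. Dividing by $r_m^2$, we get $q_i(s^m)\to0$. The monotonicity of $\partial\phi_i$ also gives
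\[
\ip{u^m}{x^l}_i+\ip{u^l}{x^m}_i\le\|b\|(r_m+r_l).
\]
Divide by $r_mr_l$, let $m\to\infty$, and then let $l\to\infty$. This gives $2q_i(v)\le0$ for all $i$, contrary to Lemma~\ref{l:seq}.
\end{proof}

The next proposition is the first half of Theorem~\ref{t:main}. We attach a measure on $\TT$ to each orbit and show that $1$ is outside its support. The negative of a late state is then close to a nonnegative combination of neighbouring states. This property plays the role that oddness of the map plays in \cite{Baillon}.

\begin{proposition}\label{p:suff}
Under Assumption~\ref{a:w}, \textup{(C1)} and \textup{(C2)}, the weights are weakly stable. If \textup{(C3)} holds as well, they are strongly stable.
\end{proposition}
\begin{proof}
Suppose that $w(A)\le1$, and fix activations, biases, $x^{\cF}\in\cF$ and $x_0\in\cH_0$. It suffices to prove that $g^k(x_0)$ converges to $x_n^{\cF}$ in the required sense, since uniqueness of the fixed point then follows. Let $y^0:=x_0$ and $y^k:=g_k(y^{k-1})$, so that $y^{nk}=g^k(x_0)$. Put
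\[
x^k:=y^k-x_k^{\cF}\in\cH_k,\qquad u^k:=Ax^{k-1}-x^k\in\cH_k,\qquad \delta_k:=\ip{u^k}{x^k}.
\]
Below, $k,l\to\infty$ means $\min\{k,l\}\to\infty$.

\emph{Step 1: basic inequalities.} The function
\[
\psi_i(x):=\phi_i(x_i^{\cF}+x)-\phi_i(x_i^{\cF})-\ip{W_ix_{i-1}^{\cF}+b_i-x_i^{\cF}}{x}
\]
is convex and nonnegative, and $\psi_i(0)=0$. By \eqref{eq:prox}, $u^k\in\partial\psi_k(x^k)$. Hence $0\le\psi_k(x^k)\le\delta_k$, and $\ip{u^k}{x^l}\le\delta_k+\psi_l(x^l)-\psi_k(x^k)$ if $k\equiv l\pmod n$. If $k\not\equiv l$, then $\ip{u^k}{x^l}=0$. Thus, for all $k,l\ge1$,
\begin{equation}\label{eq:cyc}
\delta_k\ge0,\qquad\ip{u^k}{x^l}\le\delta_k+\delta_l,\qquad\ip{u^k-u^l}{x^k-x^l}\ge0.
\end{equation}
Note also that $\ip{u^k}{x^l}_i$ equals either $\ip{u^k}{x^l}$ or $0$.

Take $V$ and $Q$ from Fact~\ref{f:ando}. Since $V(x^{k-1})-V(x^k)=Q(x^{k-1},x^k)+2\delta_k$, the sequence $V(x^k)$ is nonincreasing, $\delta_k\to0$, and $Q(x^{k-1},x^k)\to0$. From $\delta_k\ge0$ we get $\|x^k\|^2\le\|Ax^{k-1}\|^2\le2V(x^0)$, so $(x^k)$ and $(u^k)$ are bounded. The Cauchy--Schwarz inequality for $Q$, applied to $(x^{k-1},x^k)$ and $(0,h)$, gives
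\begin{equation}\label{eq:forms}
\big|[x^k,h]-\ip{x^k-u^k}{h}\big|\le\big(2Q(x^{k-1},x^k)\big)^{1/2}\|h\|,\qquad h\in\cH.
\end{equation}
Finally, $Q\ge0$ and \eqref{eq:cyc} give
\begin{equation}\label{eq:nonexp}
V(x^{k-1}-x^{l-1})-V(x^k-x^l)\ge2\ip{u^k-u^l}{x^k-x^l}\ge0.
\end{equation}

\emph{Step 2: the measure of the orbit.} Fix $j\in\ZZ$. By \eqref{eq:nonexp}, $V(x^{k+j}-x^k)$ is nonincreasing in $k$. Hence $[x^{k+j},x^k]$ converges, and $\ip{u^{k+j}}{x^k}+\ip{u^k}{x^{k+j}}\to0$. By \eqref{eq:cyc}, both summands have upper limit at most $0$. Therefore
\begin{equation}\label{eq:local}
\lim_{k\to\infty}\ip{u^k}{x^{k+j}}=0,\qquad j\in\ZZ.
\end{equation}
By \eqref{eq:forms}, $[x^{k+j},x^k]$ and $\ip{x^{k+j}}{x^k}$ have the same limit. It is a positive definite function of $j$, so by Herglotz's theorem it equals $\hat\mu(j)$ for a finite positive measure $\mu$ on $\TT$. In particular, $\|x^k\|^2\to\mu(\TT)$. Monotonicity gives $V(x^k-x^l)\ge2\hat\mu(0)-2\hat\mu(k-l)$. Together with \eqref{eq:cyc}, this yields
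\begin{equation}\label{eq:onesided}
\limsup_{k,l\to\infty}\big([x^k,x^l]-\hat\mu(k-l)\big)\le0,\qquad\limsup_{k,l\to\infty}\ip{u^l}{x^k}\le0.
\end{equation}

\emph{Step 3: localization at a point of the support.} Let $\cK$ be an infinite set of positive multiples of $n$ such that the weak limits
\[
x^{k+j}\wto\tilde x^j,\qquad u^{k+j}\wto\tilde u^j=A\tilde x^{j-1}-\tilde x^j\qquad(k\to\infty,\ k\in\cK)
\]
exist for all $j\in\ZZ$. By a diagonal argument such sets exist, and every weak sequential cluster point of $(x^k)$ occurs as some $\tilde x^j$ for some $\cK$. Taking iterated limits in \eqref{eq:cyc}, we obtain
\begin{equation}\label{eq:sign}
\ip{\tilde u^j}{\tilde x^l}_i\le0\qquad\text{for all }i,j,l.
\end{equation}
For a trigonometric polynomial $p(z)=\sum_jc_jz^j$, put $x^k(p):=\sum_jc_jx^{k+j}$ and $\tilde x(p):=\sum_jc_j\tilde x^j$. Define $u^k(p)$ and $\tilde u(p)$ in the same way. Then $\|x^k(p)\|\to\|p\|_\mu$, and hence $\|\tilde x(p)\|\le\|p\|_\mu$. For $\lambda\in\TT$ we have
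\begin{equation}\label{eq:filter}
(A-\lambda I)x^k(p)=x^k\big((z-\lambda)p\big)+u^k(zp),
\end{equation}
and the same identity holds for $\tilde x$ and $\tilde u$.

Let $\lambda\in\supp\mu$ and $p_m:=(1+\bar\lambda z)^m/\|(1+\bar\lambda z)^m\|_\mu$. On $\TT$, the function $|1+\bar\lambda z|$ attains its maximum only at $\lambda$, so $\|(z-\lambda)p_m\|_\mu\to0$. By \eqref{eq:local} and \eqref{eq:filter}, we can choose $k_m\in\cK$ so large that $s^m:=x^{k_m}(p_m)$ satisfies
\begin{equation}\label{eq:sm}
\|s^m\|\to1,\qquad\ip{As^m-\lambda s^m}{s^m}_i\to0\ \text{ for all }i,\qquad s^m-\tilde x(p_m)\wto0.
\end{equation}
For the last property it is enough to require $|\ip{s^m-\tilde x(p_m)}{x^l}|<1/m$ for $l\le m$, because these differences are bounded and lie in the closed span of the $x^l$.

\emph{Step 4: $1\notin\supp\mu$.} Suppose otherwise, and take $\lambda=1$ in Step 3. Along a subsequence, $\tilde x(p_m)\wto v$. Then $s^m\wto v$ and, by \eqref{eq:filter}, $\tilde u(zp_m)\wto Av-v$. The coefficients of $p_m$ are now nonnegative, so \eqref{eq:sign} gives $\ip{\tilde u(zp_m)}{\tilde x(p_l)}_i\le0$ for all $m,l$. Letting $m\to\infty$ and then $l\to\infty$, we get $q_i(v)\le0$ for all $i$. This contradicts Lemma~\ref{l:seq}.

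\emph{Step 5: two-sided estimates.} By Step 4, the Fej\'er kernels
\[
F_N(z):=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)z^j=\frac{|1-z^N|^2}{N|1-z|^2}
\]
tend to zero uniformly on $\supp\mu$. Let $D(k,l)$ be either of the two expressions in \eqref{eq:onesided}. The sum
\[
\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)D(k+j,l)
\]
equals $[x^k(F_N),x^l]-\int z^{k-l}F_N\,d\mu$ in the first case and $\ip{u^l}{x^k(F_N)}$ in the second. As $k,l\to\infty$, the upper limit of its modulus is therefore at most $M\|F_N\|_\mu$, with $M$ independent of $N$. By \eqref{eq:onesided}, the terms with $j\ne0$ have upper limit at most $0$. It follows that $\liminf_{k,l\to\infty}D(k,l)\ge-M\|F_N\|_\mu$ for every $N$. Thus $D(k,l)\to0$ in both cases, and \eqref{eq:forms} gives
\begin{equation}\label{eq:uniform}
\varepsilon_m:=\sup_{k,l\ge m}\Big(|\ip{u^k}{x^l}|+|\ip{x^k}{x^l}-\hat\mu(k-l)|\Big)\longrightarrow0.
\end{equation}

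\emph{Step 6: weak convergence.} Let $\cK$ be any set as in Step 3. Passing to the limit in \eqref{eq:uniform}, we get $\ip{\tilde u^j}{\tilde x^l}=0$ for all $j,l$, and
\begin{equation}\label{eq:shift}
|\ip{x^{k+r}}{\tilde x^{j+r}}-\ip{x^k}{\tilde x^j}|\le2\varepsilon_k\qquad(k\ge1,\ r\ge0,\ j\in\ZZ).
\end{equation}
A second passage to the limit gives $\ip{\tilde x^{l+r}}{\tilde x^{j+r}}=\ip{\tilde x^l}{\tilde x^j}$. Let $\cV_i\subset\cH_i$ be the closed span of $\{\tilde x^j\mid j\equiv i\pmod n\}$. Then
\[
P_jW_j\tilde x^{j-1}=P_j(\tilde x^j+\tilde u^j)=\tilde x^j.
\]
Hence $T_{\cV}\tilde x^{nj}=\tilde x^{n(j+1)}$ for all $j\in\ZZ$, and $T_{\cV}$ is a surjective isometry. By (C2), $\tilde x^{-nj}=(T_{\cV}^j)^*\tilde x^0\wto0$ as $j\to\infty$.

In \eqref{eq:shift}, fix a multiple $k$ of $n$, take $j=-r$, and let $k+r\to\infty$ in $\cK$. We obtain $\|\tilde x^0\|^2\le2\varepsilon_k$. Since $k$ can be arbitrarily large, $\|\tilde x^j\|=\|\tilde x^0\|=0$ for all $j$. As $\cK$ was arbitrary, $x^k\wto0$. This proves weak stability.

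\emph{Step 7: strong convergence.} Fix $l$ and let $k\to\infty$ in \eqref{eq:uniform}. By Step 6, $\limsup_{j\to\infty}|\hat\mu(j)|\le\varepsilon_l$. Hence $\mu$ is a Rajchman measure. If $\lambda\in\supp\mu$, then the vectors $s^m$ in \eqref{eq:sm} are weakly null, so $\lambda^n\in\Sigma$ by Lemma~\ref{l:seq}. The image of $\mu$ under $z\mapsto z^n$ has Fourier coefficients $\hat\mu(nj)$, and is thus a Rajchman measure carried by $\Sigma$. Under (C3) it vanishes, and so $\|x^k\|^2\to\mu(\TT)=0$.
\end{proof}

For the converse, we first realize all of $\Lambda$ by a single compression.

\begin{lemma}\label{l:diag}
Let $\Lambda\ne\varnothing$, and let $(\zeta_m)$ be a sequence in $\Lambda$ having every point of $\Lambda$ as a cluster point. There are a compression $T_{\cV}$, mutually orthogonal $T_{\cV}$-invariant subspaces $\mathcal{E}_m\subset\cV_n$, and unit vectors $e^m\in\mathcal{E}_m^{\CC}$ such that
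\begin{equation}\label{eq:diag}
T_{\cV}e^m-\zeta_me^m\to0,\qquad\ip{e^m}{\bar e^m}\to0.
\end{equation}
In particular, $\Lambda\subset\Sp(T_{\cV})$.
\end{lemma}
\begin{proof}
Let $\zeta\in\Lambda$ be represented in \eqref{eq:Lambda} by sequences $(f_i^k)_k$. We may suppose that
\[
\ip{W_if_{i-1}^k}{f_i^k},\qquad\ip{W_if_{i-1}^k}{\bar f_i^k},\qquad\ip{f_i^k}{\bar f_i^k}
\]
converge for each $i$. Replace $f_i^k$ by $(f_i^k+\ii f_i^{l(k)})/\sqrt2$, where $l(k)>k$ is so large that all mixed terms in these expressions and in the squared norms tend to zero. The new vectors are weakly null, and their norms tend to $1$. The first expression is sesquilinear and keeps its limit. The other two are bilinear and now tend to zero, since $1+\ii^2=0$. These limits are unchanged if we project the vectors onto the orthogonal complements of fixed finite-dimensional subspaces and normalize them.

We can therefore choose unit vectors $e_i^m\in\cH_i^{\CC}$, by induction on $m$, with two properties. First,
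\[
\Big|\prod_i\ip{W_ie_{i-1}^m}{e_i^m}-\zeta_m\Big|+\sum_i\Big(|\ip{W_ie_{i-1}^m}{\bar e_i^m}|+|\ip{e_i^m}{\bar e_i^m}|\Big)<\frac1m.
\]
Second, the span $\mathcal{E}_{i,m}\subset\cH_i$ of the real and imaginary parts of $e_i^m$ is orthogonal to $\mathcal{E}_{i,l}$, $W_i\mathcal{E}_{i-1,l}$ and $W_{i+1}^*\mathcal{E}_{i+1,l}$ for all $l<m$.

Let $\cV_i:=\bigoplus_m\mathcal{E}_{i,m}$. By the second property, $P_iW_i$ maps $\mathcal{E}_{i-1,m}$ into $\mathcal{E}_{i,m}$. By the first, $e_i^m,\bar e_i^m$ is an asymptotically orthonormal basis of $\mathcal{E}_{i,m}^{\CC}$, and
\[
P_iW_ie_{i-1}^m-\ip{W_ie_{i-1}^m}{e_i^m}e_i^m\to0.
\]
Thus $\mathcal{E}_m:=\mathcal{E}_{n,m}$ and $e^m:=e_n^m$ satisfy \eqref{eq:diag}.
\end{proof}

The following proposition completes the proof of Theorem~\ref{t:main}. Its main part turns any Rajchman measure on $\Sigma$ into an activation for which strong convergence fails.

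\begin{proposition}\label{p:nec}
Weakly stable weights satisfy \textup{(C1)} and \textup{(C2)}. If \textup{(C3)} fails, then there is a network with the given weights, zero biases, and metric projections as activations, such that $g(0)=0$ and $\inf_k\|g^k(x_0)\|>0$ for some $x_0$.
\end{proposition}
\begin{proof}
For a compression $T_{\cV}$, take $\sigma_i=P_i$, $b_n\in\cV_n$, and all other biases zero. Then $g$ takes values in $\cV_n$, where it equals $x\mapsto T_{\cV}x+b_n$. Weak stability therefore implies that $I-T_{\cV}$ is bijective and that $T_{\cV}^k\to0$ weakly. This gives (C2) and, by Lemma~\ref{l:diag}, also (C1).

Now let $\mu$ be a Rajchman probability measure on $\Sigma$. Put $c(j):=\re\hat\mu(j)$, and let $K:=T_{\cV}$ be the compression from Lemma~\ref{l:diag}.

\emph{Step 1: finite orbits with correlations $c$.} For all $L$ and $\varepsilon>0$ there is a vector $y$, lying in a finite sum of spaces $\mathcal{E}_m$ with arbitrarily large indices, such that
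\begin{equation}\label{eq:gram}
|\ip{K^ky}{K^ly}-c(k-l)|\le\varepsilon\qquad(0\le k,l\le L).
\end{equation}
Indeed, choose a finitely supported probability measure with masses $\beta_r$ at points $z_r\in\Sigma$, whose Fourier coefficients of order at most $L$ are within $\varepsilon/2$ of those of $\mu$. Put $y:=\sum_r(\beta_r/2)^{1/2}(e^{m_r}+\bar e^{m_r})$ with distinct indices $m_r$. If $m_r\to\infty$ so that $\zeta_{m_r}\to z_r$, then \eqref{eq:diag} gives $\ip{K^ky}{K^ly}\to\sum_r\beta_r\re z_r^{k-l}$.

\emph{Step 2: parameters.} If $|c(j)|=1$ for some $j\ne0$, then $z^{2j}=1$ holds $\mu$-almost everywhere, which is impossible for a Rajchman measure. Since $c(j)\to0$, we conclude that
\[
\gamma:=\sup_{j\ne0}|c(j)|<1,\qquad\rho(N):=\sup_{j\ge1}|c(j)|\min\{1,3j/N\}\to0\quad(N\to\infty).
\]
Let $\kappa:=(1-\gamma)/2$. Choose positive integers $N_0\le N_1\le\cdots$ with $2\rho(N_{m-1})+2/N_{m-1}\le\kappa^22^{-m-1}$ for $m\ge1$. Put
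\[
h_m:=\frac{\pi}{2N_m},\qquad d_m:=\frac{\kappa2^{-m}}{N_m},\qquad\tau_0:=0,\qquad\tau_m:=N_1+\cdots+N_m.
\]
Then
\begin{equation}\label{eq:budget}
h_m\rho(N_{m-1})+h_m^2/2\le\kappa d_m/2\qquad(m\ge1).
\end{equation}
For each $m\ge0$, choose $y_m$ satisfying \eqref{eq:gram} with $L=\tau_{m+1}$ and $\varepsilon=\kappa d_{m+1}/8$. We use disjoint families of the invariant subspaces for different $m$, so the $K$-orbits of the $y_m$ are mutually orthogonal.

\emph{Step 3: the orbit.} Let $(f_m)_{m\ge0}$ be the standard basis of $\ell^2$. Put $v_0:=f_0$ and $a_0:=1$. For $\tau_{m-1}<k\le\tau_m$, put
\[
v_k:=\cos\big((k-\tau_{m-1})h_m\big)f_{m-1}+\sin\big((k-\tau_{m-1})h_m\big)f_m,\qquad a_k:=a_{k-1}-d_m.
\]
Since $\sum_{m\ge1}N_md_m=\kappa$, we have $1-\kappa\le a_k\le1$. Define
\[
x_k:=a_k\sum_{r\ge0}v_k(r)K^ky_r\in\cV_n,\qquad u_k:=Kx_{k-1}-x_k.
\]
The coordinate $v_k(r)$ vanishes for $k\ge\tau_{r+1}$. Hence \eqref{eq:gram} gives $\|x_k\|^2\ge(1-\kappa)^2(1-\kappa d_1/8)>0$ for all $k$. We claim that
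\begin{equation}\label{eq:normal}
|\ip{u_k}{x_l}|\le\ip{u_k}{x_k}\qquad(k\ge1,\ l\ge0).
\end{equation}

Let $\tau_{m-1}<k\le\tau_m$. Then $u_k=\sum_r\eta(r)K^ky_r$, where
\[
\eta:=a_{k-1}v_{k-1}-a_kv_k=d_mv_k+a_{k-1}(v_{k-1}-v_k)
\]
is supported in $\{m-1,m\}$ and has norm at most $2$. By \eqref{eq:gram} and the orthogonality of the orbits,
\begin{equation}\label{eq:model}
\big|\ip{u_k}{x_l}-a_l\,c(k-l)\ip{\eta}{v_l}\big|\le\kappa d_m/4\qquad(l\ge0).
\end{equation}
Since $\ip{v_{k-1}-v_k}{v_k}=\cos h_m-1\in[-h_m^2/2,0]$, it follows that
\begin{equation}\label{eq:lower}
\ip{u_k}{x_k}\ge(1-\kappa)d_m-h_m^2/2-\kappa d_m/4.
\end{equation}
Now let $j:=|k-l|\ge1$. We always have $|\ip{v_{k-1}-v_k}{v_l}|\le h_m$. If $j\le N_{m-1}$, then each step of the path between $v_k$ and $v_l$ has length at most $h_{m-1}$, and hence
\[
|\ip{v_{k-1}-v_k}{v_l}|\le h_m^2/2+h_m\|v_l-v_k\|\le\tfrac32\,jh_mh_{m-1}\le3jh_m/N_{m-1}.
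\]
In all cases, $|c(j)\ip{v_{k-1}-v_k}{v_l}|\le h_m\rho(N_{m-1})$. Thus \eqref{eq:model} gives
\begin{equation}\label{eq:upper}
|\ip{u_k}{x_l}|\le\gamma d_m+h_m\rho(N_{m-1})+\kappa d_m/4\qquad(l\ne k).
\end{equation}
Since $1-\kappa-\gamma=\kappa$, inequality \eqref{eq:budget} shows that the right side of \eqref{eq:upper} does not exceed that of \eqref{eq:lower}. This proves \eqref{eq:normal}.

\emph{Step 4: the activations.} Let $C\subset\cV_n$ be the closed convex hull of $\{\pm x_l\mid l\ge0\}$. By \eqref{eq:normal}, $\ip{Kx_{k-1}-x_k}{x-x_k}\le0$ for all $x\in C$, which means that $x_k=P_C(Kx_{k-1})$. Moreover, $0\in C$ and $P_C=P_C\circ P_n$. Take zero biases, $\sigma_i=P_i$ for $i<n$, and $\sigma_n=P_C$. Then $g(0)=0$ and $g^k(x_0)=x_k$ for all $k$.
\end{proof}

We turn to the scope of Assumption~\ref{a:w}. Cut the word $W_n\cdots W_1$ into consecutive blocks and multiply the operator norms of the blocks. Let $\theta$ be the average of the result over all $2^{n-1}$ ways of cutting. This is the Lipschitz certificate of \cite[Proposition 4.3(iv)]{CP2}, and $\theta\le\prod_i\|W_i\|$.

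\begin{proposition}\label{p:theta}
If $\theta\le1$, then Assumption~\ref{a:w} holds.
\end{proposition}
\begin{proof}
First let $\theta<1$, and let $\theta_{j,L}$ be the same average for the word $W_{j+L}\cdots W_{j+1}$. An additional cut cannot decrease a product of norms, so $\theta_{j,L+L'}\le\theta_{j,L}\theta_{j+L,L'}$. Hence $\sum_L\theta_{j,L}<\infty$. Define an $n\times n$ matrix $B$ by
\[
B_{ij}:=\sum_{L\ge1,\ j+L\equiv i}2^{-L}\|W_{j+L}\cdots W_{j+1}\|.
\]
Expanding its powers, we find that $\sum_{p\ge1}(B^p)_{ij}=\frac12\sum_{j+L\equiv i}\theta_{j,L}<\infty$. Thus $\alpha:=\sum_{p\ge0}B^p\mathbf1$ and $\beta:=\sum_{p\ge0}(B^{\top})^p\mathbf1$ are positive vectors with $B\alpha\le\alpha$ and $B^{\top}\beta\le\beta$. Let $r_i:=(\beta_i/\alpha_i)^{1/2}$. Schur's test with the vector $((\alpha_i\beta_i)^{1/2})_i$ shows that the matrix $(r_iB_{ij}/r_j)$ has norm at most $1$.

Put $t_i:=r_i/r_{i-1}$. For $z\in\TT$, the entries of that matrix bound the norms of the blocks of $R:=\sum_{L\ge1}(zA_t/2)^L$, so $\|R\|\le1$. Since $R(x-zA_tx/2)=zA_tx/2$, we get $\|zA_tx/2\|\le\|x-zA_tx/2\|$. This is equivalent to $\re(z\ip{A_tx}{x})\le\|x\|^2$, and so $w(A_t)\le1$.

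If $\theta=1$, then all $W_i$ are nonzero. Apply the above to the weights $sW_i$ and let $s\uparrow1$. The resulting scalings satisfy $t_i\le2/(s\|W_i\|)$ and $\prod_it_i=1$, so they have a cluster point $t$ with positive entries. For this $t$ we have $w(A_t)\le1$.
\end{proof}

\begin{remark}
The strict case $0<w(A)<1$ is a form of the classical circle criterion. Applying Fact~\ref{f:ando} to $A/w(A)$ and to the difference of two trajectories shows that $g^k$ has Lipschitz constant $2w(A)^{nk}$. Also, $\|x^{\cF}\|^2\le\ip{Ax^{\cF}+b}{x^{\cF}}$ gives $\|x^{\cF}\|\le\|b\|/(1-w(A))$, which sharpens the bound of \cite{PR}. The discrete-time firing-rate criterion of \cite[(15)]{GPKB} belongs to this strict case. Testing its matrix inequality on $(e,ze)$, $z\in\TT$, gives $w(W_1)<1$ for a diagonally weighted inner product, and coordinatewise activations remain proximal for such an inner product. The new content of Theorem~\ref{t:main} is the boundary case, together with the necessity of its conditions.
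\end{remark}

For two natural kinds of layers, Assumption~\ref{a:w} is itself necessary, and the characterization becomes unconditional.

\begin{corollary}\label{c:one}
Let $n=1$. Suppose that $W_1$ commutes either
\begin{enumerate}
\item with linear isometries $S_m$ tending weakly to zero, as every bounded convolution on $\ell^2(\ZZ^d;\mathbb{R}^p)$ or $L^2(\mathbb{R}^d;\mathbb{R}^p)$ does, or
\item with a linear isometry $J$ such that $J^2=-I$, as every complex-linear operator does.
\end{enumerate}
Then $W_1$ is weakly stable if and only if $w(W_1)\le1$ and \textup{(C1)}, \textup{(C2)} hold. It is strongly stable if and only if, in addition, \textup{(C3)} holds.
\end{corollary}
\begin{proof}
We only have to show that weak stability implies $w(W_1)\le1$. As in the proof of Proposition~\ref{p:nec}, the powers of every compression tend weakly to zero. By uniform boundedness, every compression has spectral radius at most $1$.

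In case 1, every unit vector $e\in\cH^{\CC}$ satisfies $\ip{W_1e}{e}=\ip{W_1S_me}{S_me}\in\Lambda$, and Lemma~\ref{l:diag} applies. In case 2, $\cH^{\CC}$ is the orthogonal sum of the two eigenspaces of $J$. They are invariant under $W_1$, so it suffices to consider a unit vector $e$ in one of them. Then $\bar e$ lies in the other, whence $\ip{e}{\bar e}=\ip{W_1e}{\bar e}=0$. Thus $\ip{W_1e}{e}$ is an eigenvalue of the compression to the span of the real and imaginary parts of $e$.
\end{proof}

Condition (C3) is needed to cover all activations. A single ReLU layer makes it superfluous.

\begin{corollary}\label{c:relu}
Let Assumption~\ref{a:w}, \textup{(C1)} and \textup{(C2)} hold. Suppose that, for some $i$, $\cH_i=\ell^2$ and all values of $\sigma_i$ have nonnegative coordinates. Then $g^k(x_0)$ converges strongly to the unique fixed point of $g$ for every $x_0$.
\end{corollary}
\begin{proof}
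We use the notation of the proof of Proposition~\ref{p:suff}. For $k\ge1$ with $k\equiv i\pmod n$, we have $x^k\ge-x_i^{\cF}$ coordinatewise. Since $x^k\wto0$, the negative parts of these vectors tend to zero in norm by dominated convergence. Hence $\hat\mu(j)\ge0$ if $n$ divides $j$, while $\hat\mu(j)=0$ for all other $j$. Therefore $\mu(\TT)\le\int F_N\,d\mu$, and the right side tends to zero by Step 4 of that proof.
\end{proof}

The next remark shows that the arithmetic content of (C3) is already visible in one convolutional layer.

\begin{remark}\label{r:pisot}
Let $\chi\colon\TT\to[0,1]$ be continuous, with $\chi(\bar z)=\chi(z)$ and $\chi(1)<1$. Let $W_\chi$ be the real convolution on $\ell^2(\ZZ)$ with symbol $z\chi(z)$, and let $E:=\{\chi=1\}$. Then $\|W_\chi\|\le1$ and $\Sp(W_\chi)\cap\TT=E\not\ni1$. By dominated convergence and the Riemann--Lebesgue lemma, $W_\chi^k\to0$ weakly. Corollary~\ref{c:crit} shows that $W_\chi$ is always weakly stable, and that it is strongly stable exactly when $E$ is a $U_0$-set.

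Choose a smooth $\chi$ with $E=E_\xi$, as in Fact~\ref{f:sz}. The kernel of $W_\chi$ then decays faster than any power. Since $E_\xi$ is Lebesgue null, the linear network converges strongly for every $\xi$ and every bias. Nevertheless, $W_\chi$ is strongly stable if and only if $1/\xi$ is a Pisot number. It is so for $\xi=1/3$, but not for the thinner set with $\xi=2/7$.

Next, let $\Gamma:=\{e^{\ii s}\mid\pi/4\le s\le3\pi/4\}$. Restrictions, rotations and reflections of Rajchman measures are Rajchman \cite{KL}, and four rotations of $\Gamma$ cover $\TT$. By Fact~\ref{f:sz}, the $U_0$-subsets of $\Gamma$ therefore form a non-Borel class. For a nonempty compact $Y\subset\Gamma$, let $Y'$ be the union of $Y$ and its complex conjugate, and take $\chi:=\max\{0,1-\operatorname{dist}(\cdot,Y')\}$. The map $Y\mapsto W_\chi$ is continuous for the operator norm, and $W_\chi$ is strongly stable if and only if $Y$ is a $U_0$-set. Hence the strongly stable weights on $\ell^2(\ZZ)$ do not form a Borel set. In particular, they cannot be described by countably many inequalities between norm-continuous functions of the weights.
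\end{remark}

\begin{remark}
Outside Corollary~\ref{c:one}, we do not claim that Assumption~\ref{a:w} is necessary for stability. For weights that violate it, \textup{(C1)}--\textup{(C3)} remain necessary for strong stability, and in finite dimensions multiplier tests such as those in \cite{KS} may still give sufficient conditions. We leave the characterization for such weights open.
\end{remark}

\end{document}
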